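# The Limits of Baselines in Stochastic Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast on-policy stochastic natural policy gradient (NPG) with a state value baseline can converge when rewards are noisy. The known $O(1/t)$ rate uses a learning rate that depends on the sampled action and cancels the importance weight. We show that this dependence cannot be removed. Let $\rho$ be the ratio of the smallest to the largest reward gap, and suppose the worst action sometimes pays more than the optimal mean. If the learning rate is chosen before the action is sampled and obeys a mild growth condition, then the regret exponent is at least $1-\rho$. This holds even when the learning rate depends on the whole history and on the true reward distributions. A simple rule that knows nothing about the instance attains the matching rate $t^{-\rho+o(1)}$, with or without a baseline. Thus **the value baseline has the same optimal exponent as no baseline at all**. When the horizon $T$ is known, we show that the optimal worst-case regret exponent with $K$ actions is exactly $1-1/(K-1)$. Both obstructions are due to the baseline: subtracting the largest possible reward instead permits logarithmic regret with a suitably tuned learning rate.

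## 1 Introduction

Baselines are a standard part of policy gradient methods and are traditionally justified by variance reduction [3]. For natural policy gradient (NPG) [2] with on-policy importance sampling (IS), they also affect whether the method converges. Without a baseline, NPG with a constant learning rate can commit to a sub-optimal action forever [4, 5].

Mei et al. [1] obtained an $O(1/t)$ rate for NPG with the state value baseline in two settings. In the first, the sampled action's exact value is observed and the learning rate is constant. In the second, rewards are noisy and the learning rate is proportional to the sampled action's probability times its absolute true advantage. The second choice cancels the importance weight, so the mean update is no longer the natural gradient. This leaves open what the value baseline achieves for unbiased NPG with noisy rewards.

Existing lower bounds do not answer this question. The failure results of [4, 5] concern updates that commit too quickly, which is the behaviour that the value baseline was shown to prevent. For softmax policy gradient without IS [6], Baudry et al. [7] and Lattimore [8] show that constant learning rates must be small, the latter in a diffusion model. Barua and Khodadadian [9] give lower bounds for exact NPG with a constant step and for the sample complexity of arbitrary algorithms.

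The closest work in spirit is by Cesa-Bianchi et al. [10], on Boltzmann exploration with empirical means. They show that monotone temperature schedules are sub-optimal and that action-dependent rates help. They also note that the schedule of [11], which keeps every probability above $1/t$, can have nearly linear regret. In their setting, however, a tuned non-monotone schedule restores logarithmic regret. To our knowledge, no earlier lower bound for stochastic NPG with a value baseline covers learning rates that adapt to both the history and the instance.

We prove such bounds, with matching upper bounds. *First*, the optimal convergence exponent is the ratio $\rho$ of the smallest to the largest gap, on every instance whose worst action sometimes pays more than the optimal mean. The proof rests on two findings. **(i)** The value baseline exerts no force that would revive an optimal action once its probability is tiny. **(ii)** One lucky reward from a rarely sampled action can create this situation, so the least likely action limits the learning rate. *Next*, a known horizon allows calculated risks, and the optimal worst-case exponent becomes $1/(K-1)$. *Finally*, fixed schedules such as $c/t$ give no polynomial rate, whereas an optimistic baseline removes the barrier.

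Section 2 states the main results. Section 3 explains the mechanism and examines the assumptions, and Section 4 concludes. The proofs are in the appendix.

## 2 Unbiased On-policy Natural Policy Gradient

We consider a one-state Markov decision process (MDP) with actions $[K]=\{1,\dots,K\}$. Action $a$ has reward distribution $R_a$ with mean $r(a)$.

**Assumption 1** (Bounded rewards). Each $R_a$ is supported on $[0,1]$, and $r(1)>r(2)\ge\dots\ge r(K)$.

This assumption holds throughout. Under the value baseline, any bounded reward range reduces to $[0,1]$ by rescaling the learning rate. We write
$$\Delta_a:=r(1)-r(a),\qquad \rho:=\Delta_2/\Delta_K\in(0,1].$$
The lower bounds also need some noise.

**Assumption 2** (Overlap). There are $g,q>0$ such that $\Pr_{x\sim R_K}(x\ge r(1)+g)\ge q$.

This holds for every *Bernoulli instance*, by which we mean Bernoulli rewards with means in $(0,1)$.

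Let $\pi_t:=\mathrm{softmax}(\theta_t)$, where $\theta_1\in\mathbb R^K$ is deterministic, and let $V_t:=\pi_t^\top r$. Let $\mathcal F_t$ contain everything that happens before the $t$-th action is sampled, including internal randomness. Write $\mathbb E_t[\cdot]:=\mathbb E[\cdot\mid\mathcal F_t]$.

**Update 1** (Unbiased NPG). Choose an $\mathcal F_t$-measurable learning rate $\eta_t\ge0$ and baseline $b_t\in[0,1]$. Sample $a_t\sim\pi_t$ and $x_t\sim R_{a_t}$, and set
$$\theta_{t+1}(a)=\theta_t(a)+\eta_t\cdot\frac{\mathbb I\{a_t=a\}}{\pi_t(a)}\cdot(x_t-b_t).$$

The value baseline is $b_t=V_t$, and $b_t=0$ means no baseline. Both $\eta_t$ and $b_t$ may depend on the true reward distributions. The learning rate $\eta_t\propto\pi_t(a_t)\,|r(a_t)-V_t|$ of [1] falls outside Update 1 because it depends on $a_t$.

Let $y_t(a):=\theta_t(1)-\theta_t(a)$. For every baseline,
$$\mathbb E_t[y_{t+1}(a)]-y_t(a)=\eta_t\Delta_a,\qquad \mathbb E_t\|\theta_{t+1}-\theta_t\|_1\le K\eta_t. \tag{1}$$
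We measure performance by the sub-optimality, the regret and the regret exponent,
$$\delta_t:=r(1)-V_t,\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\mathbb E[\delta_t],\qquad \chi:=\limsup_{T\to\infty}\frac{\log \mathrm{Reg}(T)}{\log T}.$$
A rate $\mathbb E[\delta_t]=O(t^{-\lambda})$ with $\lambda\le1$ implies $\chi\le1-\lambda$.

**Definition 1** (Moderate learning rates). For $\beta\in(0,1]$, a learning rate is *$\beta$-moderate* if there is a constant $C$ such that $\sum_{t\le T}\eta_t^2\le CT^\beta$ almost surely (a.s.) for all $T$. It is *moderate* if it is $\beta$-moderate for every $\beta\in(0,1]$.

Every adaptive rule with $\eta_t\le C/\sqrt t$, or with $\sum_t\eta_t^2\le C$, is moderate. Every bounded rule is $1$-moderate.

### 2.1 Slow Convergence with a Value Baseline

Let $\ell_t:=\log(1/\pi_t(1))$. The first key lemma shows that a large value of $\ell_t$ is expensive, whatever the learning rate does afterwards.

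**Lemma 1** (No restoring force). Let $n\ge4$ be an integer and let $1\le B\le n^2$. Suppose $b_t\le V_t$ and $\sum_{t\le2n}\eta_t^2\le B$ a.s. With $\sigma:=\min\{t:\ell_t\ge8\log n\}$, we have
$$\mathrm{Reg}(2n)\ge\frac{\Delta_2\, n}{16}\cdot\mathbb E\Big[\min\Big\{1,\frac{\ell_\sigma}{\sqrt B\log n}\Big\}\cdot\mathbb I\{\sigma\le n+1\}\Big].$$

The second lemma shows how a single step can make $\ell_t$ large.

**Lemma 2** (Lucky reward). Let $a\ne1$ satisfy $\Pr_{x\sim R_a}(x\ge r(1)+g)\ge q$. Suppose $b_t\le V_t$ and $g\eta_t/\pi_t(a)\ge2y_t(a)$. Then, with probability at least $q\,\pi_t(a)$ given $\mathcal F_t$,
$$\ell_{t+1}\ge\frac{g\,\eta_t}{2\,\pi_t(a)}.$$

The product of this probability and this jump is $qg\eta_t/2$, regardless of $\pi_t(a)$. Combining the two lemmas with (1) gives the main result.

**Theorem 1** (Lower bound on every instance). Suppose Assumption 2 holds. For Update 1 with any initialization, any baseline $b_t\le V_t$ and any $\beta$-moderate learning rate,
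$$\chi\ge1-\max\{\rho,\ \beta/2\}.$$
In particular, $\chi\ge1-\rho$ for moderate learning rates, and $\chi\ge\min\{1-\rho,\,1/2\}$ for bounded learning rates.

Hence, under Assumption 2, once two sub-optimal actions have different means, no bounded learning rate gives $\mathbb E[\delta_t]=O(1/t)$ with the value baseline.

### 2.2 A Matching Rate with Any Baseline

Lemma 2 suggests keeping the learning rate below the smallest action probability.

**Update 2** (Cautious learning rate). Use Update 1 with
$$\eta_t=\min\Big\{\frac{\min_a\pi_t(a)}{\log(t+2)},\ t^{-2/3}\Big\}.$$

This learning rate is moderate and uses no information about the rewards.

**Theorem 2** (Last-iterate convergence rate). For Update 2 with any initialization and any baseline $b_t\in[0,1]$, and for every $\varepsilon>0$,
$$\mathbb E\Big[\sup_{t\ge1}\ t^{\rho-\varepsilon}\,\delta_t\Big]<\infty .$$
Thus $\delta_t=O(t^{-\rho+\varepsilon})$, both a.s. and in expectation.

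**Corollary 1.** Under Assumption 2, the smallest regret exponent over all moderate learning rates is exactly $1-\rho$. This is true both with the value baseline and with no baseline.

For example, the noisy 20-action problem simulated in [1] satisfies Assumption 2 after rescaling, and it has $\rho\approx0.0192/0.949$. On that problem the optimal convergence exponent is about $0.02$.

### 2.3 Known Horizons

Theorem 1 concerns a single run judged at all horizons. If $T$ is known, the learning rate can accept a small probability of a failure that would last far beyond $T$. This helps, but the regret remains polynomial.

**Theorem 3** (Lower bound with a known horizon). Let $K\ge3$ and $\varepsilon>0$. There is a Bernoulli instance such that, for every large enough $T$, some initial policy with $\pi_1(1)\ge1/K$ has the following property. For any $B\in[1,T^{3/2}]$, any baseline $b_t\le V_t$ and any learning rate with $\sum_{t\le T}\eta_t^2\le B$ a.s., Update 1 satisfies
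$$\mathrm{Reg}(T)\ge T^{-\varepsilon}\cdot\min\Big\{T^{1-\frac1{K-1}},\ \frac{T}{\sqrt B}\Big\}.$$

The initial policy depends on $T$ only by giving the worst action a small probability. It is uniform on the other actions. The matching rule ignores any action that is separated from the likelier ones by a large factor.

**Update 3** (Calculated risk). Let $J:=T^{1/(K-1)}$ and $L:=\log T$, where $T\ge3$. Sort the entries of $\pi_t$ as $p_1\ge\dots\ge p_K$, and put $p_{K+1}:=0$. Let $k$ be the smallest index with $p_{k+1}<p_k/J$. Use Update 1 with $\eta_t=p_k/L^3$ if $k\ge2$ and $\sum_{i<t}\eta_i\le L^2$, and with $\eta_t=0$ otherwise.

**Theorem 4** (Upper bound with a known horizon). Update 3 satisfies $\sum_t\eta_t^2\le2$. With any baseline $b_t\le V_t$,
$$\mathrm{Reg}(T)\le C\cdot T^{1-\frac1{K-1}}\cdot\log^4T,$$
where $C$ depends only on $K$, $\Delta_2$ and a lower bound on $\pi_1(1)$.

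The worst-case exponent is therefore exactly $1-1/(K-1)$ whenever $2\le B=O(T^{2/(K-1)})$. For $K=3$ this includes all bounded learning rates.

## 3 Understanding the Lower Bounds

### 3.1 The "Common Clock" of Unbiased Updates

We first describe the mechanism informally. By (1), all log-odds advance with one clock, $s_t=\sum_{i<t}\eta_i$, so that $\pi_t(a)\approx e^{-\Delta_as_t}$. An $O(1/t)$ rate needs $s_t\approx(\log t)/\Delta_2$. This would make $\pi_t(K)\approx t^{-1/\rho}$, far below the learning rate, and one lucky reward would then hand the policy to action $K$.

The value baseline does not undo such a takeover. Once action $K$ dominates, the baseline is nearly $r(K)$, so the parameter $\theta_t(K)$ has almost no drift. This is the same damping that prevents over-commitment in [1]. Avoiding takeovers requires $\eta_t\lesssim e^{-\Delta_Ks_t}$, which gives $s_t\approx(\log t)/\Delta_K$ and $\pi_t(2)\approx t^{-\rho}$.

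With a known horizon, consider the moment when the probabilities of consecutive sub-optimal actions differ by a factor $J$. Respecting the least likely action costs regret about $J^{K-2}$ per unit of the clock. Ignoring it causes a takeover with probability about $1/J$, which costs $T/J$. The two costs agree at $J=T^{1/(K-1)}$.

### 3.2 Fixed Schedules Give No Polynomial Rate

Remark 1 of [1] observes that the learning rate used there is $O(1/t)$. It is natural to try a deterministic schedule of that order. This fails even with two actions.

**Proposition 1** (Fixed schedules). On any Bernoulli instance, use Update 1 with the value baseline and a deterministic, nonincreasing, $\beta$-moderate learning rate. Then $\chi\ge1-\beta/2$. In particular, $\chi=1$ for $\eta_t=c/t^{p}$ with any $c>0$ and $p\ge1/2$.

### 3.3 How an Optimistic Baseline Removes the Barrier

With $b_t=1$, no parameter ever increases, so a lucky reward is harmless. With a constant learning rate, Update 1 is then the loss-based form of EXP3 [12]. From the uniform policy, it has regret $O(\sqrt{KT\log K})$ when tuned to the horizon [13]. For $K\ge4$, this already beats the exponent $1-1/(K-1)$. The tuning allowed in Theorems 1 and 3 gives more.

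**Proposition 2** (Optimistic baseline). For Update 1 with $b_t=1$ and $\eta_t=\frac{\Delta_2}{K}\,\pi_t(1)(1-\pi_t(1))$,
$$\mathrm{Reg}(T)\le1+\frac{4K}{\Delta_2^2}\Big(\frac{2}{\pi_1(1)}+\log T\Big).$$

This learning rate knows the optimal action, so it is not a practical method. It shows that unbiasedness and IS alone do not cause the lower bounds.

### 3.4 Why a Growth Condition Is Needed

An unbounded learning rate that knows the instance can gamble on the reward noise until it wins.

**Proposition 3** (Unbounded learning rates). On any Bernoulli instance, Update 1 with the value baseline has $\mathrm{Reg}(T)=O(\log T)$ for some learning rate, if no growth condition is imposed.

## 4 Conclusion

The $O(1/t)$ rate for NPG with a value baseline does not extend to unbiased updates with noisy rewards. For moderate learning rates, the optimal exponent is the gap ratio $\rho$, and it is attainable without any baseline. A known horizon raises the worst-case exponent only to $1/(K-1)$.

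Several questions remain open. *First*, we do not know whether the term $\beta/2$ in Theorem 1 or the term $T/\sqrt B$ in Theorem 3 is tight in general. *Second*, our lower bounds concern expected sub-optimality and do not determine the best almost sure rate. *Finally*, one-state MDPs are a special case of general MDPs, so the lower bounds limit any general guarantee, but our upper bounds cover only one state.

# Appendix

We write $\mathbb E[X;A]$ for $\mathbb E[X\,\mathbb I_A]$. The positive constants $c$ and $C$ may change from line to line. They never depend on the running variables $t,n,k,H,T$.

The softmax form gives
$$\delta_t\ge\Delta_2(1-\pi_t(1))\ge\frac{\Delta_2}{1+e^{y_t(2)}},\qquad \pi_t(a)\le e^{-y_t(a)},\qquad \ell_t\ge-y_t(a). \tag{2}$$
If $|X|\le1$ and $\mathbb E_t[X]=0$, then $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E_t[e^X]\le\exp(\mathbb E_t[X^2]). \tag{3}$$
We also use two standard maximal inequalities. A nonnegative supermartingale $S$ satisfies $\Pr(\sup_tS_t\ge z)\le\mathbb E[S_1]/z$ (Ville). A martingale $S$ started at $0$ satisfies $\Pr(\max_{t\le n}|S_t|\ge z)\le\mathbb E[S_n^2]/z^2$ (Kolmogorov).

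## A Proofs for Unknown Horizons

### Proof of Lemma 1 (No restoring force)

Let $Z_t:=\sum_ae^{\theta_t(a)}$ be the usual exponential-weights potential. By Jensen's inequality,
$$\log\frac{Z_{t+1}}{Z_t}=\log\sum_a\pi_t(a)\,e^{\theta_{t+1}(a)-\theta_t(a)}\ge\eta_t(x_t-b_t)\ge\eta_t(x_t-V_t). \tag{4}$$
We work conditionally on $\mathcal F_\sigma$, on the event $\{\sigma\le n+1\}$. Put
$$h:=\ell_\sigma/2\ge4\log n,\qquad w:=\sqrt B\log n,\qquad \psi:=\min\{1,\ell_\sigma/w\}.$$
Note that $\psi\ge1/\sqrt B\ge1/n$.

**First part. The potential stays large.** For $0\le j\le n-1$, let $W_j:=\sum_{t=\sigma}^{\sigma+j-1}\eta_t(x_t-V_t)$. This is a martingale, since $\mathbb E_t[x_t]=V_t$. Let $G$ be the event that $W_j>-h$ for all these $j$. Let $W'$ be the value of $W$ at the first $j$ with $W_j\le-h$, or at $j=n-1$ if there is no such $j$.

Hoeffding's lemma and optional stopping give $\mathbb E[e^{W'/\sqrt B}]\le e^{1/8}$. Since $z^+\le\sqrt B\,e^{z/\sqrt B-1}$, it follows that $\mathbb E[(W'-w)^+]\le\sqrt B/n\le1$. Outside $G$ we have $W'+h\le0$. Therefore
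$$h=\mathbb E[W'+h]\le\mathbb E[W'+h;\,G]\le(h+w)\Pr(G)+1.$$
As $h\ge4$, this gives $\Pr(G)\ge\frac34\cdot\frac h{h+w}\ge\frac3{16}\psi$.

**Second part. The optimal action is not sampled.** Suppose $W_j>-h$ and action 1 is not sampled at times $\sigma,\dots,\sigma+j-1$. Then its parameter has not changed, and (4) gives $\pi_{\sigma+j}(1)\le e^{-2h+h}\le n^{-4}$. Summing over the first time at which action 1 is sampled, the probability that $G$ holds and action 1 is sampled during $\sigma,\dots,\sigma+n-1$ is at most $n^{-3}\le\psi/16$.

With probability at least $\psi/8$, we therefore have $\delta_t\ge\Delta_2/2$ at each of these $n$ times, all of which are at most $2n$. Taking expectations proves the lemma. ∎

### Proof of Lemma 2 (Lucky reward)

With probability at least $q\pi_t(a)$, we have $a_t=a$ and $x_t\ge r(1)+g\ge b_t+g$. On this event, (2) gives
$$\ell_{t+1}\ge-y_{t+1}(a)\ge\frac{g\eta_t}{\pi_t(a)}-y_t(a)\ge\frac{g\eta_t}{2\pi_t(a)}.\qquad∎$$

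### Proof of Theorem 1 (Lower bound on every instance)

We always have $\chi\ge0$, so we may assume $\rho<1$. Suppose the claim is false. Then there is $\lambda>\max\{\rho,\beta/2\}$ such that
$$\mathrm{Reg}(T)\le CT^{1-\lambda}\quad\text{for all }T. \tag{5}$$

**First part. Exponential tails for $\ell_t$.** This part uses only $\lambda>\beta/2$. Let $\ell_n^*:=\max_{t\le n+1}\ell_t$. For large $n$, apply Lemma 1 with $B=C(2n)^\beta\in[1,n^2]$. The minimum in that lemma is at least $1/\sqrt B$, so
$$\Pr(\ell^*_n\ge8\log n)\le Cn^{\beta/2-\lambda}.$$
After enlarging $C$, this holds for all $n$. For $H\ge8\log n$, apply it with $\lfloor e^{H/8}\rfloor\ge n$ in place of $n$. We obtain
$$\Pr(\ell^*_n\ge H)\le Ce^{-cH}\quad\text{for all }H\ge8\log n. \tag{6}$$
Integrating the tail gives
$$\mathbb E[\ell_n^*;\ \ell_n^*\ge8\log n]\le Cn^{-c}. \tag{7}$$

**Second part. A martingale.** Define
$$M_t:=y_t(K)-y_t(2)/\rho+m,$$
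where the constant $m$ makes $M_1=1$. By (1), $M$ is an integrable martingale. Let $\zeta:=\min\{t:M_t\le0\}$. Optional stopping gives
$$\mathbb E[M_n;\ \zeta>n]\ge\mathbb E[M_{n\wedge\zeta}]=1\quad\text{for all }n. \tag{8}$$
We will show that the left side tends to zero. By the definition of $\zeta$,
$$y_t(2)<\rho\,(y_t(K)+m)\quad\text{for }t<\zeta. \tag{9}$$

**Third part. Reaching a large $y_t(K)$ before $\zeta$ is expensive.** For an integer $k\ge2$, define
$$n:=\lceil e^k\rceil,\qquad\tau:=\min\{t:y_t(K)\ge k\},\qquad A_k:=\{\tau<\zeta,\ y_\tau(K)<k+1\}.$$
We claim that
$$\Pr(A_k)\le Ce^{-ck}. \tag{10}$$
It suffices to consider large $k$.

On $A_k$, inequality (9) gives $y_t(2)\le\rho k+C$ for all $t\le\tau$. By (2), $\delta_t\ge cn^{-\rho}$ at these times. Hence (5) implies
$$\Pr(A_k,\ \tau>n)\le Cn^{\rho-\lambda}.$$

It remains to bound the probability of $A:=A_k\cap\{\tau\le n\}\in\mathcal F_\tau$. Let $\sigma:=\min\{t:\ell_t\ge8\log(2n)\}$ and $N:=\lfloor c_0n/k\rfloor$, where $c_0\in(0,1)$ is a small constant. Call a time $t$ *open* if $A$ holds and
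$$\tau\le t<\tau+N,\qquad t<\sigma,\qquad\sum_{i=\tau}^{t-1}\|\theta_{i+1}-\theta_i\|_1\le1.$$
This event is $\mathcal F_t$-measurable. An open time satisfies $t<2n$, $y_t(K)\in[k-1,k+2]$ and $y_t(2)\le\rho k+C$. In particular, $\pi_t(K)\le e^{1-k}$ and $\delta_t\ge cn^{-\rho}$.

Call an open time *bold* if $\eta_t\ge(32k/g)\,\pi_t(K)$. At a bold time, Lemma 2 applies with $a=K$. On its event, $\ell_{t+1}\ge16k\ge8\log(2n)$, so $\sigma=t+1$. Hence
$$\mathbb E_t[\ell_\sigma\,\mathbb I\{\sigma=t+1\}]\ge qg\eta_t/2 .$$
Summing over $t$ and using (7) with $2n$ in place of $n$,
$$\mathbb E\sum_{t\text{ bold}}\eta_t\le\frac2{qg}\,\mathbb E[\ell_\sigma;\ \sigma\le2n]\le Cn^{-c}.$$
The learning rates at the other open times sum to at most $N(32k/g)e^{1-k}$. We choose $c_0$ so that this is at most $1/(2K)$.

Let $D:=\sum_{t\text{ open}}\|\theta_{t+1}-\theta_t\|_1$. By (1) and Markov's inequality,
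$$\Pr(D>1)\le\mathbb E[D]\le\tfrac12\Pr(A)+Cn^{-c}.$$
Also, $\Pr(\sigma\le2n)\le Cn^{-c}$ by (6). On the event $A\cap\{D\le1\}\cap\{\sigma>2n\}$, induction shows that all $N$ times $\tau,\dots,\tau+N-1$ are open. Therefore
$$\mathrm{Reg}(2n)\ge cNn^{-\rho}\big(\tfrac12\Pr(A)-Cn^{-c}\big).$$
By (5), $\Pr(A)\le Ckn^{\rho-\lambda}+Cn^{-c}$. This proves (10).

**Fourth part. The contradiction.** Let $Y:=\sup_{t<\zeta}y_t(K)\ge y_1(K)$. Suppose $Y>k$ for an integer $k\ge2$. Take the first time $t$ with $y_t(K)\ge k$, and let $j:=\lfloor y_t(K)\rfloor\ge k$. Then $t<\zeta$, and $t$ is also the first time with $y_t(K)\ge j$. So $A_j$ holds.

Summing (10) over $j\ge k$ gives $\Pr(Y>k)\le Ce^{-ck}$. In particular, $Y$ is integrable.

On the event $\{\zeta>n,\ Y\le\log n\}$, inequalities (9) and (2) give $\delta_t\ge cn^{-\rho}$ for all $t\le n$. Using (5),
$$\Pr(\zeta>n)\le Cn^{\rho-\lambda}+\Pr(Y>\log n)\le Cn^{-c}.$$
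Finally, on $\{\zeta>n\}$ we have $M_n\le Y+\ell_n^*/\rho+m$ by (2). With (7),
$$\mathbb E[M_n;\ \zeta>n]\le\mathbb E[|Y|;\ \zeta>n]+\Big(\frac{8\log n}\rho+|m|\Big)\Pr(\zeta>n)+Cn^{-c}\longrightarrow0 .$$
This contradicts (8). ∎

### Proof of Theorem 2 (Last-iterate convergence rate)

Let $\alpha_t:=1/\log(t+2)\le1$ and $s_t:=\sum_{i<t}\eta_i$. Fix $\varepsilon'\in(0,\Delta_2)$.

**First part. The log-odds follow the clock.** For $a\ge2$, the process $\xi_t(a):=y_t(a)-y_1(a)-\Delta_as_t$ is a martingale by (1). Its increment at time $t$ is at most $2\alpha_t$ in absolute value. The conditional variance of this increment is at most
$$\eta_t^2\Big(\frac1{\pi_t(1)}+\frac1{\pi_t(a)}\Big)\le2\alpha_t\eta_t .$$
Choose $t_0$ such that $\alpha_{t_0}\le\varepsilon'/8$. By (3), the processes $\exp\{4(\pm\xi_t(a)-\varepsilon's_t)\}$ are supermartingales for $t\ge t_0$. Moreover, $|\xi_t(a)|\le2t_0$ for $t\le t_0$. By Ville's inequality,
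$$X:=\sup_{t\ge1,\ a\ge2}\big(|y_t(a)-\Delta_as_t|-\varepsilon's_t\big)\ge0$$
satisfies $\Pr(X>z)\le Ce^{-4z}$ for all $z\ge0$. Hence $\mathbb E[e^{3X}]<\infty$.

Put $\Delta':=\Delta_K+\varepsilon'$. For $a\ge2$ we have $(\Delta_2-\varepsilon')s_t-X\le y_t(a)\le\Delta's_t+X$. Therefore
$$\min_a\pi_t(a)\ge\frac1Ke^{-\Delta's_t-2X},\qquad\delta_t\le Ke^{X-(\Delta_2-\varepsilon')s_t}. \tag{11}$$

**Second part. The clock advances.** Let $t\ge2$. If $\eta_i=i^{-2/3}$ for at least half of the times $i<t$, then $s_t\ge t^{1/3}/4$.

Otherwise, $\eta_i=\alpha_i\min_a\pi_i(a)$ for at least half of these times. At each of them, (11) gives
$$e^{\Delta's_{i+1}}-e^{\Delta's_i}\ge\Delta'\eta_i\,e^{\Delta's_i}\ge\Delta'\alpha_t\,e^{-2X}/K .$$
In both cases, $e^{\Delta's_t}\ge c\,e^{-2X}\,t\alpha_t$. Substituting in (11),
$$\delta_t\le Ce^{3X}\,(t\alpha_t)^{-(\Delta_2-\varepsilon')/(\Delta_K+\varepsilon')} .$$
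Taking $\varepsilon'$ small enough proves the theorem. ∎

Corollary 1 follows directly from Theorems 1 and 2.

## B Proofs for Known Horizons

### Proof of Theorem 3 (Lower bound with a known horizon)

**First part. The construction.** Let $\nu:=1/(K-1)$. Choose $d>0$ small enough that $576K^2\sqrt d\le1/8$ and $u:=d^{1/4}\le\varepsilon/8$. The Bernoulli means are
$$r(a):=(K-a)d+d^2\quad(a\ge2),\qquad r(1):=r(2)+d^2 .$$
Then $\Delta_a=(a-2)d+d^2$ for $a\ge2$, and $r(1)\le Kd\le1/2$. Lemma 2 therefore applies to every $a\ge2$ with $g=1/2$ and $q=d^2$. We also have $d\le u\le1/6$.

In this proof, let $n:=\lfloor T/2\rfloor$ and $L:=\log n$. We take $T$ large in terms of $K$ and $d$ only. The initialization is $\theta_1(a)=0$ for $a<K$ and $\theta_1(K)=-4uL$.

Call a time *bold* if $\eta_t>32L\,\pi_t(K)$, and *cautious* otherwise. Let $s_t$ be the sum of $\eta_i$ over the cautious times $i<t$, and let $s^*:=\nu L/d$. Call a time $t$ *regular* if
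$$s_t\le s^*\qquad\text{and}\qquad|y_t(a)-y_1(a)-\Delta_as_t|\le uL\quad\text{for all }a\ge2 .$$
Let $\tau$ be the first time that is not regular, or $n+1$ if that is earlier.

For $t<\tau$, regularity gives $-uL\le y_t(a)\le2L$ for all $a$, and $y_t(2)\le2uL$. It also gives
$$\pi_t(2)\ge n^{-3u}/K,\qquad \pi_t(a-1)\le n^{\nu+6u}\,\pi_t(a)\quad(a\ge3), \tag{12}$$
$$\pi_t(K)\le e^{-(K-2)ds_t},\qquad \pi_t(K)\le n^{-2u}\,\pi_t(a)\quad(a<K). \tag{13}$$
Let $\sigma:=\min\{t:\ell_t\ge8L\}$. Since $\ell_t\le uL+\log K<8L$ for $t<\tau$, we have $\sigma\ge\tau$. We distinguish two cases according to
$$\mu:=\mathbb E\sum_{t<\tau,\ t\text{ bold}}\min\{\eta_t,1\}.$$

**Second part. The case $\mu\ge\frac1{4(K+1)}$.** At a bold time $t<\tau$, let $a\ge2$ be the smallest index with $\eta_t>32L\,\pi_t(a)$. By Lemma 2, with probability at least $d^2\pi_t(a)$ we have $\ell_{t+1}\ge\eta_t/(4\pi_t(a))\ge8L$. Therefore
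$$\mathbb E_t\Big[\min\Big\{1,\frac{\ell_\sigma}{\sqrt BL}\Big\}\,\mathbb I\{\sigma=t+1\}\Big]\ge d^2\min\Big\{\pi_t(a),\ \frac{\eta_t}{4\sqrt BL}\Big\}. \tag{14}$$
If $a=2$, then $\pi_t(a)\ge n^{-3u}/K$. If $a\ge3$, then minimality and (12) give
$$\eta_t\le32L\,\pi_t(a-1)\le32L\,n^{\nu+6u}\,\pi_t(a).$$
In both cases, the right side of (14) is at least
$$n^{-7u}\min\{n^{-\nu},B^{-1/2}\}\cdot\min\{\eta_t,1\}.$$
Summing over $t$ and applying Lemma 1,
$$\mathrm{Reg}(T)\ge\frac{d^2\mu}{16}\,n^{1-7u}\min\{n^{-\nu},B^{-1/2}\}.$$
Since $8u\le\varepsilon$, the claim follows for large $T$.

**Third part. The case $\mu<\frac1{4(K+1)}$.** We first bound the effect of the bold times before $\tau$. The probability that one of them has $\eta_t>1$ is at most $\mu$. By (1), those with $\eta_t\le1$ move $\theta$ by a total $1$-norm of at most $K\mu$ in expectation. So, with probability at least $1-(K+1)\mu\ge3/4$, the bold times before $\tau$ move $\theta$ by at most $1$ in total.

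Next we treat the cautious times before $\tau$. By (13), each has $\eta_t\le32Ln^{-2u}\le1$. Their learning rates therefore sum to at most $s^*+1\le L/d$. Define the martingales
$$\xi_t(a):=\sum_{i<t\wedge\tau,\ i\text{ cautious}}\big(\theta_{i+1}(a)-\mathbb E_i[\theta_{i+1}(a)]\big).$$
The term at time $i$ has conditional variance at most $\frac{\eta_i^2}{\pi_i(a)}\,\mathbb E_{x\sim R_a}[(x-b_i)^2]$.

For $a<K$, inequality (13) bounds the total variance by $32Ln^{-2u}\cdot L/d$, which tends to zero.

For $a=K$, we have $\mathbb E_{x\sim R_K}[(x-b_i)^2]\le r(K)+b_i^2\le2K^2d^2$, because $0\le b_i\le Kd$. The total variance is then at most $64K^2dL^2$. Kolmogorov's inequality gives
$$\Pr\big(\max_t|\xi_t(K)|>uL/3\big)\le576K^2\sqrt d\le1/8 .$$
Thus $\max_{t,a}|\xi_t(a)|\le uL/3$ with probability at least $3/4$.

With probability at least $1/2$, both events hold. Then (1) gives, for all $t\le\tau$ and $a\ge2$,
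$$|y_t(a)-y_1(a)-\Delta_as_t|\le2uL/3+1\le uL .$$
Hence either $\tau=n+1$ or $s_\tau>s^*$.

Suppose $s_\tau>s^*$. At the first time with $s_t\ge s^*-2$, we have $s_t\le s^*-1$. From then until $\tau$, inequality (13) bounds each cautious learning rate by
$$32L\,e^{-(K-2)d(s^*-2)}\le32eL\,n^{-(1-\nu)},$$
and these learning rates sum to more than $1$.

In either case, $\tau-1\ge n^{1-\nu}/(32eL)$. By (12), every $t<\tau$ has $\delta_t\ge d^2n^{-3u}/K$. Therefore $\mathrm{Reg}(T)\ge T^{1-\nu-4u}$ for large $T$. ∎

### Proof of Theorem 4 (Upper bound with a known horizon)

Let $\alpha:=L^{-3}$. By construction, $\eta_t\le\alpha$ and $\sum_t\eta_t\le L^2+1\le2L^2$. Hence $\sum_t\eta_t^2\le2$. By enlarging $C$, we may assume that $T$ is large.

Call the $k$ most likely actions at time $t$ *active*. An *accident* occurs at time $t$ if $\eta_t>0$ and $a_t$ is not active. Its conditional probability is at most $K\eta_t/(\alpha J)$.

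**First part. The noise.** For $a\ge2$, define $\tilde y_t(a)$ like $y_t(a)$, but count only the changes made to a parameter while its action is active. Then $\tilde y_t=y_t$ if no accident occurred before time $t$. Let $\xi_t(a)$ be the sum of the centered increments of $\tilde y(a)$ before time $t$.

Each centered increment is at most $2\alpha$ in absolute value and has conditional variance at most $2\alpha\eta_t$. By (3), the process
$$\exp\Big\{-L\,\xi_t(a)-\frac2L\sum_{i<t}\eta_i\Big\}$$
is a supermartingale. Ville's inequality gives $\Pr(\inf_t\xi_t(a)\le-5)\le e^{4L-5L}=1/T$.

Let $\tau$ be the first time $t$ at which $t=T+1$, or $\xi_t(a)\le-5$ for some $a$, or an accident occurred at time $t-1$.

**Second part. The clock is bounded.** Suppose action 1 is active at time $t$. Then the conditional drift of $\tilde y(a)$ is $\eta_t\Delta_a$ if $a$ is active, and $\eta_t(r(1)-b_t)\ge0$ if it is not.

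Put $c_1:=5+\log(1/\pi_1(1))$. We show by induction that, for all $t<\tau$, action 1 is active and
$$y_t(a)\ge-c_1+\Delta_a\sum_{i<t}\eta_i\,\mathbb I\{a\text{ is active at time }i\}\quad\text{for all }a\ge2. \tag{15}$$
If action 1 was active at all earlier times, then (15) follows from the drifts above and $\xi_t(a)>-5$. In turn, (15) gives $\pi_t(1)\ge e^{-c_1}p_1\ge p_1/J$. Inactive actions have probability below $p_1/J$, so action 1 is active at time $t$.

An active action has $y_t(a)\le\log(p_1/p_k)\le(K-1)\log J=L$. By (15), the learning rates at the times before $\tau$ when $a\ge2$ is active sum to at most $(L+c_1)/\Delta_a+1$. Whenever $\eta_t>0$, some sub-optimal action is active. Hence
$$\sum_{t<\tau}\eta_t\le CL<L^2,\qquad\Pr(\tau\le T)\le\frac KT+\frac{K\cdot CL}{\alpha J}\le\frac{CL^4}J. \tag{16}$$

**Third part. The regret.** For $t<\tau$, we have $\delta_t\le Ke^{c_1}p_2$. This is immediate if action 1 is the most likely action. Otherwise it follows from $p_2\ge\pi_t(1)\ge e^{-c_1}/K$.

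If $\eta_t>0$, then $p_2\le J^{K-2}p_k=J^{K-2}\eta_t/\alpha$. If $\eta_t=0$, then $k=1$ by (16), so $p_2\le1/J$. Therefore
$$\mathrm{Reg}(T)\le CJ^{K-2}L^4+CT/J+T\Pr(\tau\le T).$$
Since $J^{K-2}=T/J=T^{1-1/(K-1)}$, the result follows from (16). ∎

## C Proofs for Understanding the Lower Bounds

### Proof of Proposition 1 (Fixed schedules)

Suppose $\chi<1-\beta/2$. Then (6) holds, by the first part of the proof of Theorem 1.

If $\sum_t\eta_t<\infty$, then $\mathbb E|y_t(2)|$ is bounded by (1). Markov's inequality and (2) then give linear regret, a contradiction. So $\sum_t\eta_t=\infty$.

Consider the deterministic path on which action $K$ is always sampled and returns $0$. Let $z_t$ be the value of $y_t(K)$ on this path. Only the parameter of action $K$ changes, and it decreases. Therefore
$$\pi_1(1)\,e^{-z_t}\le\pi_t(K)\le e^{-z_t},\qquad z_{t+1}-z_t\ge r(K)\,\eta_t\,e^{z_t}. \tag{17}$$
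In particular, $z_t\to\infty$.

For large $t$, the probability of following this path for $t-1$ steps and then sampling action $K$ with reward $1$ is at least $(ce^{-z_t})^t\ge e^{-Ctz_t}$. On that event,
$$\ell_{t+1}\ge(1-r(1))\,\eta_te^{z_t}-z_t .$$
Either the right side is below $8\log t$, or (6) applies to it. In both cases,
$$\eta_t\le Ct\,z_t\,e^{-z_t}\quad\text{for all large }t. \tag{18}$$

Group the times by the value $k=\lfloor z_t\rfloor$, and let $t_k$ be the last time in a nonempty group. By (17), the learning rates at the other times of that group sum to at most $e^{-k}/r(K)$. Since $\eta_t$ is nonincreasing, for large $k$ we have
$$t_k\,\eta_{t_k}\le\sum_{t\le t_k}\eta_t\le Ck .$$
Together with (18), this gives $\eta_{t_k}^2\le Ck^2e^{-k}$. Summing over the groups yields $\sum_t\eta_t<\infty$, a contradiction. ∎

### Proof of Proposition 2 (Optimistic baseline)

We track the odds $\omega_t:=(1-\pi_t(1))/\pi_t(1)=\sum_{a\ge2}e^{-y_t(a)}$, as in the two-action analyses of [7, 8].

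If $a_t=a\ge2$, the $a$-th term of $\omega_t$ is multiplied by $e^{-\eta_t(1-x_t)/\pi_t(a)}$. If $a_t=1$, all terms are multiplied by $e^{\eta_t(1-x_t)/\pi_t(1)}$. We use $e^{-z}\le1-z+z^2/2$ for $z\ge0$ in the first case, and $e^z\le1+z+z^2$ for $z\in[0,1]$ in the second. This gives
$$\mathbb E_t[\omega_{t+1}]-\omega_t\le-\eta_t\Delta_2\,\omega_t+\frac{\eta_t^2}{\pi_t(1)}\Big(\frac{K-1}2+\omega_t\Big)\le-\frac{\eta_t\Delta_2\,\omega_t}2=-\frac{\Delta_2^2}{2K}(1-\pi_t(1))^2 .$$
The second inequality uses $\frac{\eta_t}{\pi_t(1)}=\frac{\Delta_2}K\cdot\frac{\omega_t}{1+\omega_t}$.

The function $\phi(\omega):=\omega+\log(\omega+1/T)$ is increasing and concave, and $-\log T\le\phi(\omega)\le2\omega$. If $\omega_t\ge1/T$, then $\phi'(\omega_t)\ge\frac1{2(1-\pi_t(1))}$. Therefore
$$\mathbb E_t[\phi(\omega_{t+1})]-\phi(\omega_t)\le-\frac{\Delta_2^2}{4K}\,(1-\pi_t(1))\,\mathbb I\{\omega_t\ge1/T\}.$$
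Summing over $t\le T$ and using $\delta_t\le1-\pi_t(1)\le\omega_t$ proves the claim. ∎

### Proof of Proposition 3 (Unbounded learning rates)

During the block $2^j\le t<2^{j+1}$, set $\eta_t=0$ if $\pi_t(1)\ge1-2^{-j}$. Otherwise, choose $\eta_t$ so large that the following holds for whichever action is sampled: reward $1$ raises its probability to at least $1-2^{-j}$, and reward $0$ makes it strictly the least likely action. This is possible because $0<V_t<1$.

Consider the event that a most likely action is sampled at every step, that it returns $0$ until action 1 is most likely, and that action 1 is then sampled and returns $1$. This takes at most $K$ steps. From any policy, its probability is at least
$$\big(\min\{r(1),\,1-r(2)\}/K\big)^K.$$
So, in each block, the condition $\pi_t(1)\ge1-2^{-j}$ is reached after $O(1)$ steps in expectation. The rest of the block contributes at most $1$ to the regret. Summing over the $O(\log T)$ blocks proves the claim. ∎
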